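\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}

\title{Spectral gap in doubly isometric and random unitary PEPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The parent Hamiltonian of an injective matrix product state is always gapped, whereas that of an injective projected entangled pair state (PEPS) need not be. We prove that, on the square lattice, two isometry conditions restore the one-dimensional statement. If an injective PEPS tensor is an isometry from any two of its four corners, then its parent Hamiltonian on $N\times N$ tori and its transfer operator on wide cylinders are gapped uniformly in the size. No small parameter and no large dimension is needed. The Hamiltonian gap extends to uniformly injective site-dependent tensors, and to topologically ordered tensors that are $G$-injective for a multiple of the regular representation. As a consequence, for every physical dimension $d\geq2$ and bond dimension $D\geq2$, the translation-invariant PEPS built from $d$ Haar unitaries has both gaps with probability one, for sizes that are multiples of a fixed blocking length. We also show, using site-dependent tensors, that one isometry condition does not suffice.
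\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivations}

In one dimension, asking whether a typical tensor network state is gapped has a complete qualitative answer. Every normal matrix product state (MPS) has a gapped parent Hamiltonian and a gapped transfer operator \cite{FNW}, and almost every MPS is normal. So the answer is yes with probability one, for all physical and bond dimensions $d,D\geq2$.

This argument is not available for PEPS, because injective PEPS can be critical \cite{VWPC}. Lancien and P\'erez-Garc\'ia \cite{LP} relied instead on concentration of measure. For a Gaussian tensor of large bond dimension they obtained a gap of the parent Hamiltonian when $d\geq D^{26+\epsilon}$, and a gap of the transfer operator when $d$ and $D$ grow polynomially with the system size. They asked whether this growth is needed, what happens at and below the injectivity threshold $d=D^4$, and what happens in the presence of a symmetry.

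There is a second standard model of random MPS, discussed in \cite{LP}, in which the Gaussian matrices are replaced by Haar unitaries \cite{Has}. Its two-dimensional version satisfies two exact identities: the tensor is an isometry from two opposite corners. We show that such a pair of identities is enough to make the one-dimensional theorem true in two dimensions. For the unitary model this gives both gaps at all fixed $d,D\geq2$. It also gives them for the normal dual-isometric PEPS of \cite{YCKS}, where the two corners are adjacent. By the count in \cite{YCKS}, that family has $2(d-1)D^4$ real parameters, out of roughly $2dD^4$ for all PEPS.

\subsection{The model}

We write a PEPS tensor as a family of operators $A^1,\ldots,A^d$ on $\C^D\otimes\C^D$, going from the (left, bottom) legs to the (right, top) legs. It defines the completely positive (CP) map
\[ \cE(X)=\sum_s A^sXA^{s*}. \]
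We write $\cE\leq\cE'$ when $\cE'-\cE$ is CP.

Fix a unitary representation $U$ of a finite group $G$ on $\C^D$, and two invertible density matrices $\sigma,\tau$ commuting with it, such that
\begin{equation}\label{eq:reg}
\Tr(\sigma U_g)=\Tr(\tau U_g)=0\quad\text{for all } g\neq1 .
\end{equation}
The main example is $\sigma=\tau=\Id/D$, with $G$ trivial or with $U$ a multiple of the regular representation. We write $U_g^\otimes$ for the action of $g$ on several legs. The \emph{reference map} is
\[ \cR(X)=\sum_{g\in G}\Tr\big(U_g^{\otimes *}X\big)\,U_g\sigma\otimes U_g\tau . \]
Its Kraus operators are $|G|^{1/2}(\sigma\otimes\tau)^{1/2}B_j$, where $(B_j)$ is a Hilbert--Schmidt orthonormal basis of the commutant of $U\otimes U$.

\begin{definition}
A tensor is \emph{doubly isometric} if the $A^s$ commute with $U\otimes U$, if
\begin{equation}\tag{I}\label{eq:I}
\Tr\cE(X)=\Tr X\quad\text{for all }X,
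\end{equation}
and if one of the following holds:
\begin{align}
\Tr_{\mathrm{top}}\cE(\sigma\otimes Y)&=\sigma\Tr Y\quad\text{for all }Y &&\text{(adjacent corners)},\tag{IIa}\label{eq:a}\\
\cE(\sigma\otimes\tau)&=\sigma\otimes\tau &&\text{(opposite corners)}.\tag{IIb}\label{eq:b}
\end{align}
It is \emph{$\delta$-injective}, for $0<\delta<1$, if $\cE\geq\delta\cR$. A network of possibly different tensors is \emph{admissible} if they are all $\delta$-injective and doubly isometric, with the same data and the same choice between \eqref{eq:a} and \eqref{eq:b}.
\end{definition}

For $\sigma=\tau=\Id/D$, the three conditions say that the tensor is an isometry from its (left, bottom), (right, bottom) and (right, top) legs respectively. Up to a symmetry of the lattice, this covers every pair of corners. Conditions \eqref{eq:I} and \eqref{eq:a} with a general $\sigma$ define the generalized dual-isometric PEPS of \cite{YCKS}. The map $\cR$ satisfies all three.

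A doubly isometric tensor is $\delta$-injective for some $\delta$ exactly when the $A^s$ span the commutant of $U\otimes U$. This is $G$-injectivity \cite{SCP}, and it is ordinary injectivity when $G$ is trivial. Throughout, $c,C>0$ denote constants that depend only on $(D,G,U,\sigma,\tau,\delta)$ and may change from line to line.

Contracting a rectangle $\Lambda$ gives operators $A_\Lambda^s$ from its left and bottom legs to its right and top legs, and a CP map $\cE_\Lambda$. The map from boundary conditions to physical states is
\[ \Gamma_\Lambda(X)=\sum_s\Tr(A_\Lambda^sX)\ket{s}. \]
The parent Hamiltonian is $H=\sum_ph_p$, where $p$ runs over the $2\times2$ plaquettes and $h_p$ projects onto $(\ran\Gamma_p)^\perp$. Its gap $\Delta(H)$ is its smallest non-zero eigenvalue. For any set $\Lambda$ of sites, $P_\Lambda$ is the projector onto the common kernel of the $h_p$ with $p\subset\Lambda$, and $h_\Lambda=\Id-P_\Lambda$. We denote by $B(v,r)$ the square of sites within sup-distance $r$ of $v$. For a translation-invariant network, the transfer operator $T_N$ is the CP map of a periodic column of $N$ sites. Its eigenvalues $\lambda_1,\lambda_2,\ldots$ are ordered by decreasing modulus.

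\subsection{Summary of the main results and connections with previous works}

\begin{theorem}\label{th:gap}
For every $0<\delta<1$ and every admissible network on the $N\times N$ torus, $N\geq3$,
\[ \Delta(H)\geq c . \]
The dimension of $\ker H$ is the number of commuting pairs in $G$ up to simultaneous conjugation. A continuous path of parent Hamiltonians, all with gap at least $c$, joins $H$ to a commuting parent Hamiltonian of $\cR$. For trivial $G$, the nearest-neighbour parent Hamiltonian of \cite{LP} also has gap at least $c$.
\end{theorem}

The PEPS of $\cR$ is a product of bond states when $G$ is trivial, and a quantum double state in general. So no phase transition can occur among admissible networks with given $(G,U,\sigma,\tau)$.

\begin{theorem}\label{th:corr}
(i) In an admissible network, let $\Lambda=B(v,r+2\ell+1)$ be a square that does not wrap around the torus, and let $O$ act on $B(v,r)$. There is a number $\omega(O)$ such that
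\[ \|P_\Lambda OP_\Lambda-\omega(O)P_\Lambda\|\leq C(r+1)e^{-c\ell}\|O\| . \]
(ii) If moreover $G$ is trivial and the network is translation-invariant, then for all $N\geq C$,
\[ |\lambda_1(T_N)-1|\leq e^{-cN}\quad\text{and}\quad|\lambda_2(T_N)|\leq e^{-c}. \]
\end{theorem}

For random PEPS we obtain the following.

\begin{theorem}\label{th:random}
Let $d,D\geq2$, and put at every site the same tensor $A^s=V_s/\sqrt d$, where $V_1,\ldots,V_d$ are independent Haar unitaries on $\C^D\otimes\C^D$. There is an integer $k=k(D)$ such that, with probability one, there is $\gamma>0$ with the following properties for all sufficiently large multiples $N$ of $k$.
\begin{enumerate}
\item[(i)] The translation-invariant parent Hamiltonian with terms on all $2k\times2k$ squares of the $N\times N$ torus has a unique ground state and a gap at least $\gamma$.
\item[(ii)] $|\lambda_1(T_N)|-|\lambda_2(T_N)|\geq\gamma$.
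\end{enumerate}
Suppose instead that $U$ is a multiple of the regular representation, that the $V_s$ are Haar unitaries in the commutant of $U\otimes U$, and that $d\geq D^4/|G|$. Then Theorems \ref{th:gap} and \ref{th:corr}(i) apply almost surely, with constants depending on the sample.
\end{theorem}

Finally, the second isometry condition cannot be dropped from Theorem \ref{th:gap}.

\begin{theorem}\label{th:one}
Take $G$ trivial and $\sigma=\tau=\Id/D$. There are $D$ and $\delta$ such that, for all large $N$, some site-dependent network of $\delta$-injective tensors satisfying \eqref{eq:I} on the $N\times N$ torus has $\Delta(H)\leq C(\log N)^2/N^2$.
\end{theorem}

Gaps of PEPS parent Hamiltonians are known near commuting models \cite{SPC,BSCT}, which is also the regime of \cite{LP} and of the random PEPS in \cite{MZMAG}. They are known for particular models through finite-size criteria, as in \cite{LSW}, and conditionally on a factorization property of boundary states \cite{KLP}. Replica calculations and numerics point to short-range correlations in Gaussian PEPS well outside the perturbative regime \cite{GG}. Isometric PEPS were introduced in \cite{ZP}. The work \cite{YCKS} shows that a second condition makes local observables computable, and analyses the transfer operator of a two-parameter $\Z_2$-symmetric family. Theorem \ref{th:gap} gives a Hamiltonian gap in the whole interior of that family. To our knowledge, no general gap theorem was available for either kind of doubly isometric PEPS.

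Our starting point is an observation of Malz and Trivedi \cite{MT}: an injective isometric PEPS is a circuit with erasure noise of rate $\delta$, which they analyse by percolation when $\delta$ is large. We need all $\delta>0$. With adjacent corners, erasures spread by a variant of Duarte's bootstrap percolation, a model whose critical density is zero \cite{Sch}. With opposite corners, noise damps excitations along their length, as in the path expansions for noisy circuits \cite{AGLLV}. In both cases the main difficulty is the control of arbitrary boundary conditions, a problem reminiscent of \cite{MOS}. This occupies Section \ref{sec:erase}. The passage to a gap in Section \ref{sec:gap} is in the spirit of the local preparation schemes of \cite{BK} and of the recursion over scales of \cite{KL}. Unlike \cite{KLP}, it uses no factorization along the boundary of a region.

\subsection{A few elementary facts}

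The quadratic form $X\mapsto\|\Gamma_\Lambda(X)\|^2$ is given by the Choi matrix of $\cE_\Lambda$. So inequalities between these forms are the same as inequalities in the CP order. A doubled (ket and bra) network is multilinear in the maps that it contains. If these maps are CP, its value is a sum of squared moduli. It is therefore \emph{monotone} in each of them, be it the map of one site or of a rectangle.

Set $K=D^2\|(\sigma\otimes\tau)^{-1}\|$. Every trace-preserving CP map whose Kraus operators commute with $U\otimes U$ satisfies
\begin{equation}\label{eq:K}
\cE\leq K\cR ,
\end{equation}
because $\sum_s\|(\sigma\otimes\tau)^{-1/2}A^s\|_2^2\leq K$.

Write $B_s=B(0,s)$, and let $\gamma_s=B_s\setminus B_{s-1}$ be the ring of radius $s$, with $\gamma_0=\{0\}$. On the input or output legs of a square, $\varrho$ denotes the product of $\sigma$ on horizontal legs and $\tau$ on vertical legs.

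\begin{fact}\label{fact:ring}
Put $\cR$ on all of $\gamma_s$, $s\geq1$. Put on $B_{s-1}$ a linear combination $\cX$ of CP maps whose Kraus operators commute with $U^\otimes$. Then the map of $B_s$ is
\[ X\mapsto\Tr\cX(\varrho)\,\sum_g\Tr(U_g^{\otimes*}X)\,U_g^\otimes\varrho . \]
In particular it is the same for all trace-preserving $\cX$.
\end{fact}

\begin{proof}
By \eqref{eq:reg}, contracting two neighbouring copies of $\cR$ forces their group elements to agree. So the whole ring carries a single $g$, and the interior contributes the factor $\Tr[U_g^{\otimes*}\cX(U_g^\otimes\varrho)]=\Tr\cX(\varrho)$.
\end{proof}

A superscript $0$ will refer to the network with $\cR$ at every site, its physical space being embedded in $\C^d$. The next fact is essentially from \cite{SCP}.

\begin{fact}\label{fact:ref}
The $h_p^0$ commute. In an admissible network there are one-site operators $M_v$ with $\Gamma_v=M_v\Gamma_v^0$ and $\delta\leq M_v^*M_v\leq K$. For a rectangle that has sides at least $2$ and does not wrap around the torus, $\ran P_\Lambda=\ran\Gamma_\Lambda$. On the torus, $\dim\ker H$ is as in Theorem \ref{th:gap}. For every set $\Lambda$,
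\begin{equation}\label{eq:local}
h_\Lambda\leq(K/\delta)^{|\Lambda|}\sum_{p\subset\Lambda}h_p .
\end{equation}
\end{fact}

\begin{proof}
The reference PEPS places the vector $\sigma^{1/2}$ or $\tau^{1/2}$ on each edge, and applies at each site the projector $\Pi_v$ onto the $G$-invariant vectors of its four legs. By \eqref{eq:reg}, the edge vectors $\ket g=U_g\sigma^{1/2}$ (or $U_g\tau^{1/2}$) are orthonormal. The two endpoints of the edge act on them by left and right multiplication. Let $F_p$ project onto the span of the $\ket{g_1g_2g_3g_4}$ with trivial holonomy around $p$. All the $F_p$ and $\Pi_v$ commute.

On a rectangle, every flat assignment of group elements is a gauge transform of the trivial one. Hence $\ran\Gamma_\Lambda^0$ is the range of $\prod_{v\in\Lambda}\Pi_v\prod_{p\subset\Lambda}F_p$. This proves the commutation and $\ran P_\Lambda^0=\ran\Gamma_\Lambda^0$. On the torus, $\ker H^0$ has one basis vector for each gauge class of flat assignments, that is, for each class of commuting pairs.

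The $M_v$ exist since $\delta\cR\leq\cE_v\leq K\cR$. We extend them isometrically between the orthogonal complements of the ranges. The operator $M=\bigotimes_{v\in\Lambda}M_v$ maps $\ker h_p^0$ onto $\ker h_p$ for all $p\subset\Lambda$, which transfers the statements on kernels. It multiplies squared distances by a factor between $\delta^{|\Lambda|}$ and $K^{|\Lambda|}$. So \eqref{eq:local} follows from $h_\Lambda^0\leq\sum_{p\subset\Lambda}h_p^0$.
\end{proof}

\section{Insensitivity of the boundary to a bulk tensor}\label{sec:erase}

\subsection{Statement and strategy}

Theorems \ref{th:gap} and \ref{th:corr} both rest on the following estimate.

\begin{theorem}\label{th:erase}
Consider an admissible network on $B_L$, and let $\widetilde\cE_{B_L}$ be its map after the tensor at the origin has been replaced by $\cR$. Then
\[ e^{-\epsilon}\,\widetilde\cE_{B_L}\leq\cE_{B_L}\leq e^{\epsilon}\,\widetilde\cE_{B_L},\qquad\epsilon=Ce^{-cL}. \]
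\end{theorem}

We call this replacement \emph{erasing} the site. An erased network is again admissible, so the theorem can be iterated. By monotonicity it can be used inside any larger network.

By \eqref{eq:K} we may assume that $L$ is large. Fix a boundary condition $X$. We may take it to commute with $U^\otimes$, since averaging it over $G$ does not change $\Gamma_{B_L}(X)$. Let $Z=\|\Gamma_{B_L}(X)\|^2$, and let $Z_s$ be the same quantity after erasing $\gamma_s$. We must compare $Z$ and $Z_0$, uniformly in $X$. Monotonicity gives
\begin{equation}\label{eq:crude}
Z_s\leq\delta^{-8L}Z\qquad(0\leq s\leq L),
\end{equation}
so we may assume $Z>0$.

With a favourable boundary condition, the influence of the origin is at most $e^{-cL}$. But $X$ acts as a post-selection, which could amplify this by $e^{CL}$, and $C$ is much larger than $c$ when $\delta$ is small. In each of the two cases we show that the amplification is in fact $e^{o(L)}$.

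\subsection{The case of adjacent corners}

Write $\cE_v=\delta\cR+(1-\delta)\cE_v'$. Each $\cE_v'$ is CP and doubly isometric of type \eqref{eq:a}. For $S\subset B_L$, let $w(S)\geq0$ be the value of the network with $\cR$ on $S$ and $\cE_v'$ elsewhere. If $S$ contains each site independently with probability $\delta$, then
\[ Z=\E w(S),\qquad Z_0=\E w(S\cup\{0\}),\qquad w(S)\leq Kw(S\cup\{v\}). \]

Let $[S]$ be the closure of $S$ under the following rule: add $(x,y)$ if, for one of the two signs, the three sites $(x,y+1)$, $(x\pm1,y+1)$ and $(x\pm1,y)$ are already present.

\begin{lemma}\label{lem:closure}
If $S\subset S'\subset[S]$, then $w(S')=w(S)$.
\end{lemma}

\begin{proof}
As $[S']=[S]$, it suffices to check that one application of the rule preserves $w$. The three sites are connected, so they carry the same group element $g$. For the two signs, contracting them with a map $\cE$ at $(x,y)$ leaves respectively
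\[ \Tr[U_g^{\otimes*}\cE(Y)]=\Tr(U_g^{\otimes*}Y),\qquad
\Tr_{\mathrm{top}}[(\Id\otimes U_g^*)\cE(U_g\sigma\otimes Y)]=U_g\sigma\Tr(U_g^*Y). \]
Here we used \eqref{eq:I} and \eqref{eq:a}. Neither expression depends on $\cE$.
\end{proof}

Call a site $u$ \emph{$\ell$-good} if it lies in the closure of $S\cap B(u,\ell)$ computed inside $B(u,\ell)$, and \emph{$\ell$-bad} otherwise.

\begin{lemma}\label{lem:perc}
For every $0<\delta<1$, $\P(u\text{ is }\ell\text{-bad})\leq Ce^{-c\ell}$.
\end{lemma}

\begin{proof}
Take $u=0$ and scan the rows from $y=\ell$ down to $y=0$. We define $n_0=0,n_1,\ldots,n_{\ell+1}$ so that the sites $0\leq x<n_j$ of the $j$-th row are in the closure. Let $n=n_{j-1}$. If $n\geq1$ and the $j$-th row has no point of $S$ with $0\leq x<n$, set $n_j=0$. Otherwise the rule fills this interval, and we set $n_j=n+1$ or $n_j=n$ according to whether the site $x=n$ is in $S$ or not. The origin is good if $n_{\ell+1}>0$.

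Let $T$ be the first return time to $0$ of this Markov chain, continued indefinitely, and let $q=1-\delta$. From $n\geq1$ the chain moves to $n+1$ before it is reset with probability $\delta(1-q^n)/(\delta(1-q^n)+q^n)$. The product of these numbers is positive, so $\P(T<\infty)<1$. Until time $T$ the increments are independent Bernoulli variables, so
\[ \P(T=j)\leq\E q^{\mathrm{Bin}(j-1,\delta)}=(1-\delta^2)^{j-1}. \]
Hence $\beta:=\E[z^T;T<\infty]<1$ for some $z>1$. Summing over the number of returns gives $\sum_jz^j\P(n_j=0)=1/(1-\beta)<\infty$.
\end{proof}

For an event $E$, put $\nu(E)=\E[\mathbf 1_Ew(S)]$. The next lemma says that the cost of the boundary condition is governed by the number of holes in a ring, and not by its length.

\begin{lemma}\label{lem:tilt}
Let $1\leq s\leq L$ and $J\subset\gamma_s$. Let $E$ be determined by the sites of a set $I\subset B_{s-1}$, and $F$ by the sites outside $I$. Suppose that $\gamma_s\subset[S\cup J]$ on $F$. Then
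\[ \nu(E\cap F)\leq(K/\delta)^{|J|}\,\P(E)\,Z . \]
\end{lemma}

\begin{proof}
On $F$ we have $w(S\cup J)=w(S\cup\gamma_s)$ by Lemma \ref{lem:closure}. By Fact \ref{fact:ring}, the latter does not depend on $S\cap I$. Therefore
\[ \nu(E\cap F)\leq K^{|J|}\E[\mathbf 1_E\mathbf 1_Fw(S\cup\gamma_s)]=K^{|J|}\,\P(E)\E[\mathbf 1_Fw(S\cup J)]. \]
Finally, $\E w(S\cup J)=\E[w(S)\mid J\subset S]\leq\delta^{-|J|}Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:erase} under \eqref{eq:a}]
Set $n=\lfloor L/5\rfloor$, $\ell=\lfloor L^{1/4}\rfloor$ and $m=(2\ell+1)^2$. Let $E_*$ be the event that each of the rings $\gamma_s$, $2n<s\leq3n$, has more than $m$ sites that are $\ell$-bad. On $E_*$, one of the $m$ residue classes modulo $2\ell+1$ contains more than $n$ of these sites. Within a class, sites are bad independently. So by Lemma \ref{lem:perc},
\[ \P(E_*)\leq m\big(|B_L|\,Ce^{-c\ell}\big)^n\leq e^{-cL^{5/4}}. \]
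Lemma \ref{lem:tilt}, with $s=L$, $J=\gamma_L$ and $F$ the sure event, gives $\nu(E_*)\leq e^{-L}Z$.

Now let $E$ be the event that the origin is $n$-bad. It is determined by $B_n$. For $2n<s\leq3n$ and $J\subset\gamma_s$, let $F_{s,J}$ be the event that $J$ is the set of $\ell$-bad sites of $\gamma_s$. It is determined by the sites outside $B_n$, and it implies $\gamma_s\subset[S\cup J]$. The $F_{s,J}$ with $|J|\leq m$ cover the complement of $E_*$. Since $m=O(\sqrt L)$, Lemmas \ref{lem:perc} and \ref{lem:tilt} give
\[ \nu(E)\leq\Big(e^{-L}+n(8L+1)^m(K/\delta)^m\,Ce^{-cn}\Big)Z\leq e^{-c'L}Z . \]
The same bound for the erased network reads $\E[\mathbf 1_Ew(S\cup\{0\})]\leq e^{-c'L}Z_0$. Outside $E$ we have $w(S)=w(S\cup\{0\})$. So $Z$ and $Z_0$ both lie between $\nu(E^c)$ and $\nu(E^c)/(1-e^{-c'L})$.
\end{proof}

\subsection{The case of opposite corners}

Here we use analyticity in place of percolation. Give the matrices on a horizontal edge the Hilbert norm $\|\sigma^{-1/4}Y\sigma^{-1/4}\|_2$, and likewise with $\tau$ on a vertical edge. In this subsection, norms and adjoints of maps refer to these Hilbert spaces and their tensor products. The vectors $e_g=U_g\sigma$ (or $U_g\tau$) are orthonormal, and $\langle e_g,Y\rangle=\Tr(U_g^*Y)$. Thus $\cR$ is the orthogonal projector onto the span of the $e_g\otimes e_g$. Put
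\[ \cF_v=\cE_v-\cR,\qquad R=1/(1-\delta)>1 . \]

\begin{lemma}\label{lem:contract}
We have $\|\cF_v\|\leq1/R$, and $\|\cR+t\cF_v\|\leq1$ for all complex $t$ with $|t|\leq R$.
\end{lemma}

\begin{proof}
The map $\cE'=\cR+R\cF_v=R(\cE_v-\delta\cR)$ is CP, preserves the trace and fixes $\sigma\otimes\tau$. Its adjoint $\cE'^\dagger$ has the same three properties. So the self-adjoint map $\cE'^\dagger\cE'$ has spectral radius $1$, and $\|\cE'\|=1$. By \eqref{eq:I}, \eqref{eq:b} and $G$-invariance, $\cR\cF_v=\cF_v\cR=0$. Hence $\cR+t\cF_v$ is an orthogonal direct sum, and both claims follow.
\end{proof}

Let $\Phi_s(\cX)$ be the value of the network when the map of $B_s$ is replaced by an arbitrary linear map $\cX$, the other sites being unchanged.

\begin{lemma}\label{lem:ext}
Let $x,y$ be tensor products of unit vectors on the input and output legs of $B_s$. If all but $j$ of their factors belong to $\{e_g\}_{g\in G}$, then $|\Phi_s(\ketbra yx)|\leq C^jZ_s$.
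\end{lemma}

\begin{proof}
The functional $\Phi_s$ is non-negative on CP maps, so it is a positive functional of the Choi matrix. The Choi matrix $\Omega$ of $\ketbra{e_1^\otimes}{e_1^\otimes}$ is a product of copies of $\Id$, $\sigma$ and $\tau$. That of $\ketbra yx$ is $\Omega^{1/2}Y\Omega^{1/2}$, where $Y$ is a tensor product in which $j$ factors have norm at most $C$ and the others are unitary. So $|\Phi_s(\ketbra yx)|\leq C^j\Phi_s(\ketbra{e_1^\otimes}{e_1^\otimes})$.

By Fact \ref{fact:ring}, $Z_s=\sum_g\Phi_s(\ketbra{e_g^\otimes}{e_g^\otimes})$. The terms of this sum are equal, because $U_g$ can be moved through the exterior tensors and through $X$.
\end{proof}

Set $\ell=\lceil L^{3/4}\rceil$ and $m=\lceil L^{1/2}\rceil$. We measure the amplification by
\[ a(r)=\log\frac{\max(Z,Z_0,\ldots,Z_r)}{Z}. \]
This function is non-negative and non-decreasing, and $a(L)\leq CL$ by \eqref{eq:crude}.

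\begin{lemma}\label{lem:core}
There is $b\leq C\sqrt L\log L$ such that, whenever $r+\ell\leq L$, every linear map $\cX$ on $B_r$ satisfies
\[ |\Phi_r(\cX)|\leq\|\cX\|\,e^{b+a(r+\ell)}Z . \]
\end{lemma}

\begin{proof}
Assume $\|\cX\|=1$. For $r<s\leq r+\ell$, put $\cR+t_s\cF_v$ on the sites $v\in\gamma_s$. The value of the network is a polynomial in the $t_s$, and $\Phi_r(\cX)$ is the sum of its coefficients.

The map of $B_{r+j}$ is a composition of contractions when all $|t_s|\leq R$. By Cauchy's estimates, the sum of its coefficients whose $j$ exponents all exceed $m$ has norm at most $\eta^j$, where $\eta=\sum_{i>m}R^{-i}\leq1$.

Group the monomials according to the smallest $s$ for which the exponent of $t_s$ is at most $m$. In the group indexed by $s$, the outer variables are unconstrained, so the exterior of $B_s$ gives $\Phi_s$. The square $B_{s-1}$ carries a map of norm at most $1$. The ring $\gamma_s$ carries $\cF_v$ on a set $J$ with $|J|\leq m$, and $\cR$ elsewhere, and we sum over $J$. Expand each $\cF_v$, $v\in J$, in a product orthonormal basis, which gives $D^8$ terms with coefficients of modulus at most $1$. Each connected component of $\gamma_s\setminus J$ carries one group element. The map of $B_s$ thus becomes a sum of at most $|G|(|G|D^8)^m$ terms $\alpha\ketbra yx$, with $|\alpha|\leq1$, to which Lemma \ref{lem:ext} applies with $j\leq2m$. The group therefore contributes at most $(CL)^mZ_s$.

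There remain the monomials in which all $\ell$ exponents exceed $m$. They form a map on $B_{r+\ell}$ of norm at most $\eta^\ell\leq e^{-cL^{5/4}}$. We expand it in a product basis and use Lemma \ref{lem:ext} again. Its contribution is at most $C^L\eta^\ell Z_{r+\ell}\leq Z_{r+\ell}$. So we may take $e^b=\ell(CL)^m+1$.
\end{proof}

\begin{lemma}\label{lem:amp}
With $n=\lfloor L/2\rfloor$, we have $a(n+\ell)\leq C\sqrt L(\log L)^2$.
\end{lemma}

\begin{proof}
Let $r+\ell\leq L$. Let $f(t)$ be the value of the network with $\cR+t\cF_v=t\cE_v+(1-t)\cR$ on $\gamma_r$, and the original tensors elsewhere. Then $f(0)=Z_r$. By Lemmas \ref{lem:contract} and \ref{lem:core},
\[ |f(t)|\leq e^{b+a(r+\ell)}Z\qquad(|t|\leq R). \]
Expanding at each site of the ring and using $\cR\leq\cE_v/\delta$ gives
\[ |f(t)|\leq\big(|t|+|1-t|/\delta\big)^{|\gamma_r|}Z\leq e^{16/\delta}Z\qquad(|t-1|\leq1/L). \]
The map $\phi(t)=R(t-1)/(R^2-t)$ sends the disc $|t|\leq R$ onto the unit disc. It satisfies $|\phi(0)|=1/R$, and $|\phi(t)|\leq1/((R+1)L)$ implies $|t-1|\leq1/L$. Hadamard's three circles theorem for $f\circ\phi^{-1}$ yields
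\[ \log\frac{Z_r}Z\leq\frac{16\theta}\delta+(1-\theta)\big(b+a(r+\ell)\big),\qquad\theta=\frac{\log R}{\log((R+1)L)}. \]
Hence $a(r)\leq16/\delta+b+(1-\theta)a(r+\ell)$. Starting from $r=n+\ell$, this can be iterated at least $L^{1/4}/3$ times. We obtain
\[ a(n+\ell)\leq\frac{16/\delta+b}\theta+CL\,e^{-\theta L^{1/4}/3}, \]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:erase} under \eqref{eq:b}]
Let $\cX(t_1,\ldots,t_n)$ be the map of $B_n$ with $\cF_0$ at the origin and $\cR+t_s\cF_v$ on $\gamma_s$. Then $Z-Z_0=\Phi_n(\cX(1,\ldots,1))$. As $\cF_0$ is a difference of two trace-preserving maps, Fact \ref{fact:ring} shows that $\cX$ vanishes as soon as one $t_s$ does. So $\cX(t,\ldots,t)$ has a zero of order at least $n$ at $t=0$. It has norm at most $1$ for $|t|\leq R$, and the Schwarz lemma gives $\|\cX(1,\ldots,1)\|\leq R^{-n}$. By Lemmas \ref{lem:core} and \ref{lem:amp},
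\[ |Z-Z_0|\leq R^{-n}e^{C\sqrt L(\log L)^2}Z\leq e^{-cL}Z.\qedhere \]
\end{proof}

\section{Consequence: Spectral gap of the parent Hamiltonian}\label{sec:gap}

Fix an admissible network on the $N\times N$ torus. We write $\Lambda^{+r}$ for the set of sites within sup-distance $r$ of $\Lambda$. Note that $h_\Lambda$ increases with $\Lambda$.

\subsection{Comparing the local ground spaces with commuting ones}

\begin{lemma}\label{lem:unitary}
Let $\ell\geq1$ with $2\ell+2\leq N$, and let $r=2\ell(4\ell+1)^2$. There is a unitary $W$ such that, for every set $\Lambda$,
\[ \|h_\Lambda^0WP_{\Lambda^{+r}}\|\leq C|\Lambda|e^{-c\ell}\quad\text{and}\quad\|h_\Lambda W^*P^0_{\Lambda^{+r}}\|\leq C|\Lambda|e^{-c\ell}. \]
\end{lemma}

\begin{proof}
We may assume that $\ell$ is large. First erase a single site $v$. Use primes for the new network, and put $B=B(v,\ell)$. We have $\Gamma_B'=M_v^{-1}\Gamma_B$. By Theorem \ref{th:erase}, the singular values of $M_v^{-1}$ restricted to $\ran\Gamma_B$ are within $\epsilon=Ce^{-c\ell}$ of $1$. Polar decomposition gives a unitary $W_v$ acting on $B$ with $\|(W_v-M_v^{-1})P_B\|\leq\epsilon$. If $\Lambda\supset B$, then $P_\Lambda\leq P_B$, and $M_v^{-1}$ maps $\ran P_\Lambda$ onto $\ran P_\Lambda'$. So $\|h'_\Lambda W_vP_\Lambda\|\leq\epsilon$. As $P_\Lambda$ and $P'_\Lambda$ have equal rank,
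\[ \|W_vP_\Lambda W_v^*-P_\Lambda'\|\leq\epsilon . \]
If $\Lambda$ is disjoint from $B$, the left-hand side is zero.

Colour the sites greedily with $(4\ell+1)^2$ colours, so that the squares $B(v,\ell)$ of one colour are disjoint. Erase all sites of one colour, and let $W'$ be the product of their unitaries. Given $\Lambda$, let $\widetilde\Lambda\subset\Lambda^{+2\ell}$ be its union with those squares of this colour that meet it. There are at most $|\Lambda|$ of them, and the others are disjoint from $\widetilde\Lambda$. So $\|W'P_{\widetilde\Lambda}W'^*-P'_{\widetilde\Lambda}\|\leq|\Lambda|\epsilon$, and consequently
\[ \|h_\Lambda'W'P_{\Lambda^{+2\ell}}\|\leq|\Lambda|\epsilon,\qquad\|h_\Lambda W'^*P'_{\Lambda^{+2\ell}}\|\leq|\Lambda|\epsilon . \]
Now treat the colours one after the other, and let $W$ be the product of the resulting unitaries. Every intermediate network is admissible. The margins and the errors add up, and factors polynomial in $\ell$ are absorbed in the constants.
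\end{proof}

For $L\leq N$, let $Q_L(x)$ be the square of side $L$ with lower left corner $x$, and set
\[ H_L=\frac1{L^2}\sum_xh_{Q_L(x)} . \]
In particular $H_N$ is the projector onto $(\ker H)^\perp$.

\begin{proposition}\label{prop:scale}
For $C\leq L\leq N$ there is an integer $L'\in[\sqrt L,2\sqrt L]$ such that, whenever $\min(2L,N)\leq\widehat L\leq\min(L^2,N)$,
\[ H_L\leq\big(1+CL^{-1/4}\big)H_{L'}+CL^{-1/4}H_{\widehat L}. \]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:unitary} with $\ell=\lfloor L^{1/20}\rfloor$, so that $r\leq L^{1/4}$. Put $a=\lfloor\sqrt L\rfloor$ and $L'=a+2r+2$. Let $Q=Q_L(x)$, and cover $Q^{+r}$ by $n^2$ squares $Q_i$ of side $a$, where $n=\lceil(L+2r)/a\rceil$. Every plaquette in $Q^{+r}$ lies in some $Q_i^{+1}$. As the reference terms commute,
\[ h^0_{Q^{+r}}\leq\sum_ih^0_{Q_i^{+1}} . \]
If two projectors satisfy $\|h(\Id-h')\|\leq\eta\leq1$, then $h\leq h'+3\eta\Id$. Using this with both estimates of Lemma \ref{lem:unitary}, we get
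\[ h_Q\leq\sum_ih_{Q_i^{+(r+1)}}+L^{-10}\,\Id . \]
All the sets involved lie in a square $\widehat Q$ of side $\widehat L$, at a fixed offset from $x$. All the projectors involved vanish on $\ran P_{\widehat Q}$. Multiplying on both sides by $h_{\widehat Q}$ therefore replaces $\Id$ by $h_{\widehat Q}$ and changes nothing else. Summing over $x$ gives
\[ H_L\leq(nL'/L)^2H_{L'}+L^{-10}(\widehat L/L)^2H_{\widehat L}. \]
It remains to note that $nL'/L\leq1+CL^{-1/4}$.
\end{proof}

\subsection{Conclusions}

\begin{proof}[Proof of Theorem \ref{th:gap}]
Fix a large constant $L_*$. Set $L_{-1}=L_0=N$ and $L_{j+1}=L_j'$, and stop at the first index $n\geq0$ with $L_n\leq L_*$. For $0\leq j<n$, Proposition \ref{prop:scale} applies with $L=L_j$ and $\widehat L=L_{j-1}$. The numbers $\eta_j=CL_j^{-1/4}$ satisfy $\sum_{0\leq j<n}\eta_j\leq1/4$ if $L_*$ is large enough.

Given a vector $\varphi$, let $E_j=\langle\varphi,H_{L_j}\varphi\rangle$ and $E_{\max}=\max_{0\leq j\leq n}E_j$. Then $E_j\leq E_{j+1}+2\eta_jE_{\max}$. Summing from an index at which the maximum is attained gives $E_{\max}\leq E_n+E_{\max}/2$. Hence, by \eqref{eq:local},
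\[ H_N\leq2H_{L_n}\leq2(K/\delta)^{L_*^2}H . \]
This is the gap bound. The dimension of $\ker H$ was found in Fact \ref{fact:ref}.

For the path, keep the unitary polar factor of $M_v$ and replace $M_v^*M_v$ by $(1-t)M_v^*M_v+t\Id$. The resulting maps $(1-t)\cE_v+t\cR$ form an admissible network for each $0\leq t\leq1$.

For trivial $G$, let $h_e$ be the parent term of an edge $e$. The $h^0_e$ commute, and their common kernel on a plaquette $p$ is $\ker h_p^0$. The proof of \eqref{eq:local} gives $h_p\leq(K/\delta)^4\sum_{e\subset p}h_e$. So $\sum_eh_e\geq cH$, and the two kernels agree.
\end{proof}

\section{Consequence: Correlations and spectral gap of the transfer operator}

\begin{proof}[Proof of Theorem \ref{th:corr}(i)]
We may assume that $0\leq O\leq\Id$, and that $(r+1)e^{-c\ell}$ is small. Inserting $O$ turns the map of $B(v,r)$ into another CP map, whose Kraus operators commute with $U^\otimes$. Erase, one at a time, the sites at distance $r+\ell+1$ from $v$. The squares of radius $\ell$ around them lie in $\Lambda$ and avoid $B(v,r)$. By Theorem \ref{th:erase} and monotonicity, both $\langle\Gamma_\Lambda X,O\Gamma_\Lambda X\rangle$ and $\|\Gamma_\Lambda X\|^2$ change by a factor between $e^{-\epsilon}$ and $e^\epsilon$, where $\epsilon=C(r+\ell+1)e^{-c\ell}$. After the erasure, Fact \ref{fact:ring} shows that their ratio is a number $\omega(O)\in[0,1]$ that does not depend on $X$. Since $\ran P_\Lambda=\ran\Gamma_\Lambda$, the claim follows.
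\end{proof}

For the second part we use the Birkhoff--Hopf theorem in the following form \cite{EN}. Suppose that a linear map sends the non-zero positive matrices into a set of positive definite matrices of diameter at most $\kappa$ in Hilbert's projective metric. Then its spectral radius is a simple eigenvalue $\lambda_1$, and $|\lambda_2|\leq\tanh(\kappa/4)\lambda_1$.

\begin{proof}[Proof of Theorem \ref{th:corr}(ii)]
Let $L=\lfloor N/3\rfloor$. The map $\Theta=T_N^{2L+1}$ is that of a cylinder. Erasing its middle column gives the rank-one map
\[ \Theta_0(Y)=\Tr\big(T_N^L(Y)\big)\,T_N^L(\sigma^{\otimes N}), \]
which by injectivity sends non-zero positive matrices to positive definite ones. Theorem \ref{th:erase} gives $e^{-\epsilon}\Theta_0\leq\Theta\leq e^\epsilon\Theta_0$, with $\epsilon=CNe^{-cL}$. So the diameter for $\Theta$ is at most $4\epsilon$, and
\[ |\lambda_2(T_N)|/\lambda_1(T_N)\leq\epsilon^{1/(2L+1)}\leq e^{-c}. \]
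Moreover $\lambda_1(\Theta)$ is within a factor $e^{\epsilon}$ of $\lambda_1(\Theta_0)=\Tr T_N^{2L}(\sigma^{\otimes N})$. This number is the value of the network on the $(2L+1)\times N$ torus with one erased column. Erasing all its other sites turns it into $1$, and changes its logarithm by at most $CN^2e^{-cL}$. Both estimates follow.
\end{proof}

\section{Typical spectral gap of random unitary PEPS}

That generic PEPS are normal is stated in \cite{LP}. We include a proof for $d=2$, which implies the general case.

\begin{lemma}\label{lem:normal}
For every $D\geq2$ there are an integer $k$ and a tensor with $d=2$ whose $k\times k$ block is injective.
\end{lemma}

\begin{proof}
Label the physical states by $s=\pm1$. Let $u_+$ be a diagonal unitary for which the ratios of distinct diagonal entries are pairwise different and different from $1$. Let $u_-$ be the Fourier matrix. The only common eigenvectors of the conjugations by $u_+$ and $u_-$ are the multiples of $\Id$. Set $T_\pm=(u_+\otimes\bar u_+\pm u_-\otimes\bar u_-)/2$, and let $\psi$ be the maximally entangled unit vector. Then $T_+^j\to\ketbra\psi\psi$ exponentially fast, and $T_-\psi=T_-^*\psi=0$.

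For $s\in\{\pm1\}^n$, write $u_s=u_{s_n}\cdots u_{s_1}$ and $s_0=1$. Consider the functions $s\mapsto s_x(u_s)_{ij}$, for $0\leq x\leq n$ and $1\leq i,j\leq D$. Their inner products, for uniform $s$, are entries of $T_+^n$ when the indices $x$ agree. Otherwise they are entries of a product of $n$ factors $T_\pm$, of which one or two are $T_-$. The Gram matrix thus differs from $\Id/D$ by exponentially small entries. Fix $n$ so large that these functions are linearly independent.

Let $w$ be the cyclic shift on $\C^D$, let $F=\ketbra12$, and take
\[ A^s=u_s\otimes w(\Id+\varepsilon sF). \]
Write $F_x$ for $F$ acting in column $x$, and $F_0=\Id$. For any matrix $Y$ and any $0\leq x\leq n$, there are coefficients $\alpha(s)$ with $\sum_s\alpha(s)s_{x'}u_s=\mathbf 1_{x'=x}Y$ for all $0\leq x'\leq n$. Dividing by $\varepsilon$ when $x\neq0$, we see that the operators of a row of $n$ sites span an element
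\[ Y\otimes w^{\otimes n}F_x+O(\varepsilon). \]
So the operators of $m$ stacked rows span elements
\[ Y_1\otimes\cdots\otimes Y_m\otimes\big(w^{\otimes n}F_{x_m}\big)\cdots\big(w^{\otimes n}F_{x_1}\big)+O(\varepsilon), \]
with arbitrary $Y_i$ and $x_i$. The conjugates of $F$ by powers of $w$ recur periodically and generate all $D\times D$ matrices. Taking $x_i=0$ in the unused rows, we can therefore produce any given word in these conjugates on the $n$ columns, multiplied by $(w^m)^{\otimes n}$, once $m$ is large. The leading terms then span the full matrix space. Hence the $n\times m$ block is injective for small $\varepsilon\neq0$. A union of injective blocks is injective, so we can take $k=nm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
The map $\cE(X)=\frac1d\sum_sV_sXV_s^*$ is unital and trace-preserving, and so is the map of any block. Thus \eqref{eq:I} and \eqref{eq:b} hold for the $k\times k$ block, with maximally mixed $\sigma$ and $\tau$.

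By Lemma \ref{lem:normal}, some maximal minor of $\Gamma_{k\times k}$ is a non-zero holomorphic polynomial in the entries of the $A^s$. The unitary group is Zariski dense in the space of matrices. So this minor is a non-zero real-analytic function on the connected manifold $\mathrm U(D^2)^d$, and it vanishes on a null set. Almost surely, the blocked tensor is therefore $\delta$-injective for some $\delta>0$.

Apply Theorems \ref{th:gap} and \ref{th:corr} to the blocked lattice. The Hamiltonian in (i) contains all the terms of the blocked one, and its other terms also annihilate the PEPS. So it has the same kernel and at least the same gap. The blocked transfer operator is $T_N^k$, which gives (ii).

In the symmetric case, the commutant of $U\otimes U$ has dimension $|G|^{-1}\sum_g|\Tr U_g|^4=D^4/|G|$, and it is spanned by its unitaries. By analyticity again, $d\geq D^4/|G|$ independent Haar unitaries span it almost surely. The tensor is then admissible without blocking.
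\end{proof}

\section{Limits of the result}

\subsection{One isometry condition is not enough}

We use two published results. The first is G\'acs's theorem on reliable cellular automata \cite{Gac}. There are a finite alphabet $\Sigma$, a rule $f:\Sigma^3\to\Sigma$, a function $\beta:\Sigma\to\{0,1\}$, configurations $\xi^0,\xi^1\in\Sigma^\Z$ and $\varepsilon>0$ with the following property. Let $(\eta_t)$ be a random sequence of configurations with $\eta_0=\xi^i$. Suppose that, conditionally on the past, any $j$ given cells all deviate from the rule at the next step with probability at most $\varepsilon^j$. Then $\P(\beta(\eta_t(p))=i)\geq2/3$ for all $t$ and $p$.

The second is \cite[Theorem 1]{GH}. In the unique ground state of a frustration-free sum of local projectors with gap $\Delta$, observables $O,O'$ at distance $r$ have covariance at most $C\|O\|\|O'\|e^{-cr\sqrt\Delta}$ in modulus.

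\begin{proof}[Proof of Theorem \ref{th:one}]
Take $D=|\Sigma|^2$, $d=D^4$ and $r=\lfloor N/5\rfloor$. Consider the triangle $x,y\leq r$, $x+y\geq0$. Its site $(x,y)$ stands for the cells $p=x-y$ and $p+1$ at time $x+y$. If $x+y>0$, let $\mathcal G_{(x,y)}$ be the channel that measures its two inputs, applies $f$ to the four cells so obtained, and sends the two new cells to both outputs. If $x+y=0$, the channel discards its inputs and sends $(\xi^i(p),\xi^i(p+1))$ to both outputs. Put $(1-\delta)\mathcal G_v+\delta\cR$ on the triangle and $\cR$ elsewhere.

The values computed before the noise acts form a trajectory of the automaton. A cell can deviate from the rule only if the noise acted at one of its two parent sites, and a site is a parent of four cells. So $j$ given cells all deviate with conditional probability at most $(2\delta^{1/4})^j$. Choose $\delta$ with $2\delta^{1/4}\leq\varepsilon$.

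At $v=(r,r)$, keep only those outcomes of $(1-\delta)\mathcal G_v$ for which the first new cell has $\beta=1$. This CP map is dominated by $\cE_v$, so it is realized by a physical observable $0\leq O\leq\Id$. By Fact \ref{fact:ring}, its expectation on the torus is $(1-\delta)\P(\beta(\eta_{2r}(0))=1)$. The choices $i=0$ and $i=1$ thus give expectations that differ by at least $(1-\delta)/3$.

Pass from $i=0$ to $i=1$ by changing the $2r+1$ tensors with $x+y=0$ one at a time. Each change applies to the state a one-site operator $M$, at distance at least $r$ from $v$, with $\delta/K\leq M^*M\leq K/\delta$. It modifies $\langle O\rangle$ by the covariance of $O$ and $M^*M$, divided by $\langle M^*M\rangle$. If $\Delta$ is the smallest gap among these networks, then
\[ (1-\delta)/3\leq C(2r+1)e^{-cr\sqrt\Delta}. \]
Hence $\Delta\leq C(\log N)^2/N^2$.
\end{proof}

\subsection{Final comments}

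The constants in Theorem \ref{th:gap} deteriorate as $\delta\to0$, and we have not tried to estimate them. In particular, the gap in Theorem \ref{th:random} depends on the sample, whereas \cite{LP} obtains gaps close to $1$ in its range of dimensions. The Gaussian tensors of \cite{LP} do not satisfy exact isometry conditions, and our theorems make no statement about them.

The only properties of an admissible network used in Section \ref{sec:gap} are Fact \ref{fact:ref} and the iterable estimate of Theorem \ref{th:erase}. It would be interesting to know which sets of corners imply this estimate on other lattices and in higher dimensions.

\begin{thebibliography}{99}

\bibitem{AGLLV} D.~Aharonov, X.~Gao, Z.~Landau, Y.~Liu and U.~Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. STOC 2023.

\bibitem{BSCT} D.~Baruah, G.~Styliaris, J.~I.~Cirac and R.~Trivedi. Dissipative preparation of injective tensor network states. arXiv:2605.25089.

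\bibitem{BK} F.~Brand\~ao and M.~Kastoryano. Finite correlation length implies efficient preparation of quantum thermal states. Commun. Math. Phys. 365 (2019).

\bibitem{EN} S.~Eveson and R.~Nussbaum. Applications of the Birkhoff--Hopf theorem to the spectral theory of positive linear operators. Math. Proc. Cambridge Philos. Soc. 117 (1995).

\bibitem{FNW} M.~Fannes, B.~Nachtergaele and R.~Werner. Finitely correlated states on quantum spin chains. Commun. Math. Phys. 144 (1992).

\bibitem{Gac} P.~G\'acs. Reliable cellular automata with self-organization. J. Stat. Phys. 103 (2001).

\bibitem{GG} S.~Gonz\'alez-Garc\'ia, S.~Sang, T.~Hsieh, S.~Boixo, G.~Vidal, A.~Potter and R.~Vasseur. Random insights into the complexity of two-dimensional tensor network calculations. arXiv:2307.11053.

\bibitem{GH} D.~Gosset and Y.~Huang. Correlation length versus gap in frustration-free systems. Phys. Rev. Lett. 116 (2016).

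\bibitem{Has} M.~Hastings. Random unitaries give quantum expanders. Phys. Rev. A 76 (2007).

\bibitem{KL} M.~Kastoryano and A.~Lucia. Divide and conquer method for proving gaps of frustration free Hamiltonians. J. Stat. Mech. (2018).

\bibitem{KLP} M.~Kastoryano, A.~Lucia and D.~P\'erez-Garc\'ia. Locality at the boundary implies gap in the bulk for 2D PEPS. Commun. Math. Phys. 366 (2019).

\bibitem{LP} C.~Lancien and D.~P\'erez-Garc\'ia. Correlation length in random MPS and PEPS. Ann. Henri Poincar\'e 23 (2022). arXiv:1906.11682.

\bibitem{LSW} M.~Lemm, A.~Sandvik and L.~Wang. Existence of a spectral gap in the Affleck--Kennedy--Lieb--Tasaki model on the hexagonal lattice. Phys. Rev. Lett. 124 (2020).

\bibitem{MT} D.~Malz and R.~Trivedi. Computational complexity of isometric tensor network states. arXiv:2402.07975.

\bibitem{MOS} F.~Martinelli, E.~Olivieri and R.~Schonmann. For 2-D lattice spin systems weak mixing implies strong mixing. Commun. Math. Phys. 165 (1994).

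\bibitem{MZMAG} S.~Midha, Y.~Zhang, D.~Malz, D.~Abanin and S.~Gopalakrishnan. Algorithmic locality of quantum tensor network belief propagation. arXiv:2604.21919.

\bibitem{Sch} R.~Schonmann. Critical points of two-dimensional bootstrap percolation-like cellular automata. J. Stat. Phys. 58 (1990).

\bibitem{SCP} N.~Schuch, J.~I.~Cirac and D.~P\'erez-Garc\'ia. PEPS as ground states: degeneracy and topology. Ann. Phys. 325 (2010).

\bibitem{SPC} N.~Schuch, D.~P\'erez-Garc\'ia and J.~I.~Cirac. Classifying quantum phases using matrix product states and projected entangled pair states. Phys. Rev. B 84 (2011).

\bibitem{VWPC} F.~Verstraete, M.~Wolf, D.~P\'erez-Garc\'ia and J.~I.~Cirac. Criticality, the area law, and the computational power of projected entangled pair states. Phys. Rev. Lett. 96 (2006).

\bibitem{YCKS} X.-H.~Yu, J.~I.~Cirac, P.~Kos and G.~Styliaris. Dual-isometric projected entangled pair states. arXiv:2404.16783.

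\bibitem{ZP} M.~Zaletel and F.~Pollmann. Isometric tensor network states in two dimensions. Phys. Rev. Lett. 124 (2020).

\end{thebibliography}

\end{document}
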